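\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\avg}[1]{\langle#1\rangle}
\newcommand{\ing}{\operatorname{Ing}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\FF}{\mathbb{F}}

\title{The 4-Party Entropy Cone of Stabiliser States, by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linden, Mat\'u\v{s}, Ruskai and Winter showed that the 4-party entropy cone of
stabiliser states is cut out by strong subadditivity, weak monotonicity and the
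Ingleton inequality, the last being imposed on any four of the five parties of
a purification. Their proof obtains the extreme rays of a 15-dimensional cone
from a computer. We give a short, self-contained proof which needs no
enumeration. After Bell pairs and perfect tensors have been subtracted, a vector
obeying the inequalities depends on only four numbers, and its decomposition
into stabiliser entropy vectors can be read off from the surface of a cube.
\end{abstract}

\section{Introduction}

\subsection{Background}

A multi-party quantum state assigns a von Neumann entropy $S(J)$ to each set $J$
of parties. For three parties, Pippenger~\cite{Pippenger} proved that all linear
inequalities among these numbers follow from the classic ones recalled below.
For four parties, Linden, Mat\'u\v{s}, Ruskai and Winter~\cite{LMRW} settled the
corresponding question for stabiliser states, where exactly one further type of
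inequality is needed, that of Ingleton~\cite{Ingleton}. Our purpose is to prove
their theorem (Theorem~\ref{thm:main} below), for the same general class of
stabiliser states, by an argument which can be checked entirely by hand.

\subsection{Inequalities and definitions}

The entropies of any quantum state are non-negative, with $S(\emptyset)=0$, and
obey strong subadditivity and weak monotonicity~\cite{LiebRuskai}:
\begin{align}
 S(A)+S(B)&\ge S(A\cap B)+S(A\cup B), \tag{SSA}\label{ssa}\\
 S(A)+S(B)&\ge S(A\setminus B)+S(B\setminus A). \tag{WMO}\label{wmo}
\end{align}
As in~\cite{LMRW}, any set function with these properties is a
\emph{poly-quantoid}. For pairwise disjoint sets, with juxtaposition denoting
union, put
\[
 I(A:B|C)=S(AC)+S(BC)-S(ABC)-S(C),\qquad I(A:B)=I(A:B|\emptyset).
\]
The Ingleton inequality is
\begin{equation}
 \ing(AB:CD)=I(A:B|C)+I(A:B|D)+I(C:D)-I(A:B)\ge0. \tag{ING}\label{ing}
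\end{equation}

\subsection{The stabiliser cone and earlier proofs}

The theorem has two halves. The first is that stabiliser states satisfy
\eqref{ing}. It rests on a formula for their entropies in terms of subgroups of
an abelian group; Gross and Walter~\cite{GW} independently used a classical
model of this kind to derive inequalities for stabiliser states.

The second half is that no other inequality is required, and it is here that a
computer has been used. In~\cite{LMRW}, software produces seven types of extreme
ray, and a state is then supplied for each, mostly from the thesis of
Ibinson~\cite{Ibinson}. Later, Bao, Cheng, Hern\'andez-Cuenca and Su~\cite{BCHS}
realised the same rays by hypergraphs, whose min-cut vectors lie in the
stabiliser cone by a theorem of Walter and Witteveen~\cite{WW}. Recently Song
and Cao~\cite[Prop.~6]{SongCao} repeated the enumeration, which gives 46 rays,
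and realised them in every local dimension. One can also translate the problem
into one about the ranks of five subspaces
(\cite[Prop.~2]{SongCao}, \cite[App.~A]{Sun}), but the description of those
ranks by Dougherty, Freiling and Zeger~\cite{DFZ} depends on a still larger
enumeration. We know of no earlier proof which avoids such a computation.

Our contribution is Proposition~\ref{prop:decomp}, which replaces the
computation by an explicit decomposition in three steps. The remaining
ingredients are known in substance, and we prove them in a compact form.

\subsection{Structure of the paper}

Section~\ref{sect:prelim} introduces coordinates in which the inequalities
become short. In Section~\ref{sect:stab} we compute the entropies of stabiliser
states and derive \eqref{ing}. Section~\ref{sect:cone} contains the
decomposition and the main theorem, and Section~\ref{sect:concl} closes with a
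question.

\section{Preliminaries}\label{sect:prelim}

\subsection{Notation and purification}

Let $\cX=\{1,2,3,4,5\}$ and $J^c=\cX\setminus J$. The letters $a,b,c,d,e$ denote
distinct elements of $\cX$, and $t^+=\max(t,0)$. Call $S:2^\cX\to\mathbb R$
\emph{complementary} if $S(\emptyset)=0$ and $S(J)=S(J^c)$ for all $J$. Entropy
vectors of pure states have this property. A complementary function can be
prescribed freely on singletons and pairs, and is determined by these values,
so such functions form a space of dimension $15$.

A poly-quantoid on $\{1,2,3,4\}$ has a unique complementary extension to $\cX$,
with which we identify it. The extension satisfies \eqref{ssa} for all
$A,B\subseteq\cX$. Indeed, on replacing each set containing $5$ by its
complement, the inequality becomes an instance of \eqref{wmo} on four parties
if just one of $A,B$ contains $5$, and an instance of \eqref{ssa} otherwise.

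A 4-party poly-quantoid is \emph{stabiliser-represented} if it belongs to the
closed convex cone generated by the entropy vectors of pure 5-party stabiliser
states, which are defined in Section~\ref{sect:stabdef}.

\subsection{Coordinates}

For complementary $S$, let $T=\sum_{a<b}S(ab)-\sum_aS(a)$ and define
\[
 m_{ab}=I(a:b),\qquad x_a=\tfrac12T+S(a)-\sum_{b\ne a}S(ab).
\]
Up to a factor $2$, these are the coefficients of $S$ in the basis of Bell pairs
and perfect tensors introduced by He, Headrick and Hubeny~\cite{HHH}.

\begin{lemma}\label{lem:coord}
The fifteen numbers $m_{ab},x_a$ are linear coordinates on the space of
complementary functions, and
\begin{align}
 I(a:b|c)&=m_{ab}+x_d+x_e, \label{eq:cmi}\\
 \ing(ab:cd)&=m_{ab}+m_{cd}+x_c+x_d+2x_e, \label{eq:ing}\\
 S(a)&=\tfrac12\sum_{b\neq a}(m_{ab}+x_b),\qquad
 S(ab)=S(a)+S(b)-m_{ab}. \label{eq:inverse}
\end{align}
\end{lemma}

\begin{proof}
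From the definition,
\[
 x_d+x_e=S(ab)+S(ac)+S(bc)-S(a)-S(b)-S(c)-S(de).
\]
As $S(de)=S(abc)$, this equals $I(a:b|c)-I(a:b)$. This proves \eqref{eq:cmi},
and \eqref{eq:ing} follows. The chain rule and complementarity give
\[
 2S(a)=I(a:bcde)=I(a:b)+I(a:c|b)+I(a:d|e)+I(a:e),
\]
which with \eqref{eq:cmi} yields \eqref{eq:inverse}. Thus $S\mapsto(m,x)$ is an
injective linear map between spaces of dimension $15$.
\end{proof}

\section{Entropies of stabiliser states}\label{sect:stab}

\subsection{Stabiliser states and the entropy formula}\label{sect:stabdef}

In this section the number of parties is arbitrary. We adopt the definition
used in~\cite{LMRW}. Each party has a finite-dimensional Hilbert space $\cH_a$
and an \emph{abstract error group} $W_a$. This is a finite group of unitaries on
$\cH_a$ whose centre consists of scalars, whose other elements are traceless,
and whose quotient by the centre is abelian of order $(\dim\cH_a)^2$. A
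\emph{stabiliser state} $\ket\psi$ is a common unit eigenvector of a maximal
abelian subgroup $M$ of $W=\bigotimes_aW_a$.

Write $\avg g=\langle\psi|g\ket\psi$ and $\cH_J=\bigotimes_{a\in J}\cH_a$.
Rescaling the elements of $M$ so that they fix $\ket\psi$ gives the abelian
group $L=\{\overline{\avg g}\,g:g\in M\}$. Let $K_J$ be the subgroup of those
elements of $L$ whose tensor factors at all parties in $J$ are scalars. Thus
$K_\emptyset=L$ and $K_{A\cup B}=K_A\cap K_B$. The following formula is
standard; see~\cite{Fattal,LMRW}.

\begin{proposition}\label{prop:entropy}
The entropies of a stabiliser state are
\[
 S(J)=\log\dim\cH_J-\log|K_{J^c}|=\log\dim\cH_{J^c}-\log|K_J|.
\]
\end{proposition}

\begin{proof}
Representatives of $W$ modulo scalars form an orthogonal basis of operators. If
$g\in W\setminus M$, maximality provides $h\in M$ with $h^\dagger gh=\omega g$
for a scalar $\omega\ne1$, so $\avg g=\omega\avg g$ and $\avg g=0$. Expanding
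$\proj\psi$ in this basis, and then tracing out $J^c$, we obtain
\[
 \proj\psi=\frac1{\dim\cH_\cX}\sum_{g\in L}g,\qquad
 \rho_J=\frac1{\dim\cH_J}\sum_{g\in K_{J^c}}g,
\]
where in the last sum $g$ is regarded as acting on $\cH_J$. The average of a
finite group of unitaries is a projection, so every non-zero eigenvalue of
$\rho_J$ is $|K_{J^c}|/\dim\cH_J$. This gives the first expression, and
$S(J)=S(J^c)$ gives the second.
\end{proof}

\subsection{The Ingleton inequality}

The next proof is the common information argument of~\cite{HRSV,DFZ,LMRW},
carried out directly on indices of subgroups.

\begin{theorem}[\cite{LMRW}]\label{thm:ingleton}
Every stabiliser state satisfies \eqref{ing}, for all pairwise disjoint sets of
parties $A,B,C,D$.
\end{theorem}

\begin{proof}
In a conditional mutual information the dimensions in
Proposition~\ref{prop:entropy} cancel, leaving
\[
 I(A:B|C)=\log\frac{|K_C|\,|K_{ABC}|}{|K_{AC}|\,|K_{BC}|}
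         =\log\,[K_C:K_{AC}K_{BC}].
\]
Put $U=K_AK_B$. By the second isomorphism theorem,
\begin{align*}
 [L:U]&=[L:UK_CK_D]\;[K_D:K_D\cap UK_C]\;[K_C:K_C\cap U]\\
      &\le[L:K_CK_D]\;[K_D:K_{AD}K_{BD}]\;[K_C:K_{AC}K_{BC}].
\end{align*}
Taking logarithms gives $I(A:B)\le I(C:D)+I(A:B|D)+I(A:B|C)$.
\end{proof}

\subsection{States from linear codes}

For the converse we need only states of Calderbank--Shor--Steane
type~\cite{CS,Steane}, whose entropies are also well known (see,
e.g.,~\cite{Sun}). Let $\cC\subseteq\FF_q^n$ be a linear code whose coordinates
are shared among the parties. Let $n_J$ be the number of coordinates held by
$J$, and $r(J)$ the dimension of the projection of $\cC$ onto them.

\begin{corollary}\label{cor:code}
The vector $|\cC|^{-1/2}\sum_{v\in\cC}\ket v$ is a stabiliser state. In units of
$\log q$, its entropies are $S(J)=r(J)+r(J^c)-\dim\cC$.
\end{corollary}

\begin{proof}
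Fix a non-trivial additive character $\chi$ of $\FF_q$, and let
$X(v)\ket t=\ket{t+v}$ and $Z(w)\ket t=\chi(w\cdot t)\ket t$. On the coordinates
of each party these operators generate an abstract error group. The operators
$X(v)Z(w)$ with $v\in\cC$ and $w\in\cC^\perp$ commute and fix the vector. Since
$Z(w)X(v)=\chi(w\cdot v)X(v)Z(w)$, the only elements of $W$ commuting with all
of them are their scalar multiples. Hence the vector is a stabiliser state, and
these operators form its group $L$. Counting the $v$ and $w$ supported in $J$
gives $|K_{J^c}|=q^{\dim\cC-r(J^c)}\,q^{n_J-r(J)}$, and
Proposition~\ref{prop:entropy} applies.
\end{proof}

\section{The 4-party stabiliser cone}\label{sect:cone}

\subsection{Seven entropy vectors}

Table~\ref{table} defines seven complementary functions by their coordinates;
the two entropy columns follow from \eqref{eq:inverse}. Permuting the parties
gives vectors $E_{ab}$ (Bell pairs), $P_a$ (perfect tensors on the parties other
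than $a$), $G_a$ and $G$ (GHZ states on four and five parties), and $R_A$ for
$1\le|A|\le3$. We call these $10+5+5+1+25=46$ vectors the \emph{generators}. Up
to scale, the rows are rays $1,3,2,4,5,6,0$ of~\cite{LMRW}, but we shall not
need to know that they are extreme.

\begin{table}[ht]
\centering\small
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l||l|l||l|l||c}
 & $(x_1,\dots,x_5)$ & $m_{ab}$ & $S(1),\dots,S(5)$ & $S(ab)$ & $\kappa$\\
\hline\hline
$E_{12}$ & $(0,0,0,0,0)$ & $2$ if $ab=12$, else $0$
  & $1,1,0,0,0$ & $|ab\cap12|\bmod2$ & $1$\\
$P_1$ & $(2,0,0,0,0)$ & $0$
  & $0,1,1,1,1$ & $1$ if $1\in ab$, else $2$ & $2$\\
$G_1$ & $(-1,0,0,0,0)$ & $1$ if $1\notin ab$, else $0$
  & $0,1,1,1,1$ & $1$ & $1$\\
$G$ & $-\frac12(1,1,1,1,1)$ & $1$
  & $1,1,1,1,1$ & $1$ & $1$\\
$R_1$ & $(-1,1,1,1,1)$ & $0$
  & $2,1,1,1,1$ & $3$ if $1\in ab$, else $2$ & $3$\\
$R_{12}$ & $(-1,-1,1,1,1)$ & $2$ if $ab\subset345$, else $0$
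  & $1,1,2,2,2$ & $2+(|ab\cap12|\bmod2)$ & --\\
$R_{123}$ & $(-1,-1,-1,1,1)$ & $2\,|ab\cap45|$
  & $2,2,2,4,4$ & $4$ & $2$
\end{tabular}
\caption{The generators. The last column gives the dimension of the
Reed--Solomon code used in Proposition~\ref{prop:states}.}\label{table}
\end{table}

\begin{proposition}\label{prop:states}
Each generator is a positive multiple of the entropy vector of a 5-party
stabiliser state.
\end{proposition}

\begin{proof}
Fix a prime power $q\ge7$. The Reed--Solomon code~\cite{RS} consists of the
values of all polynomials of degree less than $\kappa$ at $n\le7$ distinct
points of $\FF_q$; the associated states are familiar from quantum secret
sharing~\cite{CGL}. By interpolation $r(J)=\min(n_J,\kappa)$. If $2\kappa\le n$,
then at least one of $r(J),r(J^c)$ equals $\kappa$, and Corollary~\ref{cor:code}
gives
\[
 S(J)=\min(n_J,\;n-n_J,\;\kappa).
\]
Take $\kappa$ from the table. Giving $S(a)$ coordinates to party $a$ produces
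each of the first five rows, and giving the parties $1,1,1,2,2$ coordinates
produces $\frac12R_{123}$.

For $R_{12}$, use the 4-dimensional code in which the five parties hold,
respectively,
\[
 t_3+t_4+t_5,\qquad t+t_3+t_4+t_5,\qquad (t,t_3),\qquad(t,t_4),\qquad(t,t_5),
\]
for $t,t_3,t_4,t_5\in\FF_q$.\footnote{The state printed as (R6) in the version
of~\cite{LMRW} dated 24 June 2013 appears to contain a misprint: its first two
parties have joint entropy $\log3$, whereas the ray requires $2\log3$.}
For $a\in\{1,2\}$ and $c,d\in\{3,4,5\}$, the sets $J=a,\,c,\,12,\,ac,\,cd$ have
\[
 \bigl(r(J),r(J^c)\bigr)=(1,4),\ (2,4),\ (2,4),\ (3,4),\ (3,3).
\]
Their entropies are therefore $1,2,2,3,2$, as in the table.
\end{proof}

\subsection{The decomposition}

\begin{proposition}\label{prop:decomp}
Let $S$ be a complementary function on five parties for which all $I(a:b)$,
$I(a:b|c)$ and $\ing(ab:cd)$ are non-negative. Then $S$ is a non-negative linear
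combination of the generators.
\end{proposition}

\begin{proof}
Throughout, $(i,j,k)$ runs over the orderings of $\{1,2,3\}$. For
$y\in\mathbb R^3$ and $u\in\mathbb R$, let $F(y,u)$ be the vector with
$x$-coordinates $(y_1,y_2,y_3,u,u)$ and $m$-coordinates
\begin{equation}\label{eq:F}
 (-y_k-u)^+\ \text{ at } ij,\qquad
 (-y_i-y_j)^+\ \text{ at } k4 \text{ and } k5,\qquad
 (u-y_1-y_2-y_3)^+\ \text{ at } 45.
\end{equation}

\medskip\noindent
\emph{Step 1: subtract Bell pairs and perfect tensors.}
Let $(m,x)$ be the coordinates of $S$. Relabel the parties so that $x_4,x_5$ are
the two largest of the $x_a$, and set
\begin{equation}\label{eq:u}
 y=(x_1,x_2,x_3),\qquad u=\max_{k=1,2,3}\,\max(y_k,\,-y_k-m_{ij}).
\end{equation}
We claim that each coordinate of $S$ is at least the corresponding coordinate of
$F(y,u)$. As all $m_{ab}\ge0$, the positive-part signs in \eqref{eq:F} can be
ignored in checking this.
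\begin{itemize}
\item We have $x_4\ge y_k$ by the labelling, and $x_4\ge-y_k-m_{ij}$ by
 \eqref{eq:cmi}. So $x_4\ge u$, and likewise $x_5\ge u$.
\item We have $m_{ij}\ge-y_k-u$ by \eqref{eq:u}, and
 $m_{k4},m_{k5}\ge-y_i-y_j$ by \eqref{eq:cmi}.
\item The remaining inequality is $m_{45}\ge u-y_1-y_2-y_3$. If $u=y_k$, it reads
 $I(4:5|k)\ge0$, by \eqref{eq:cmi}. If $u=-y_k-m_{ij}$, it reads
 $\ing(45:ij)\ge0$, by \eqref{eq:ing}.
\end{itemize}
The vectors $\frac12E_{ab}$ and $\frac12P_a$ are the coordinate unit vectors, so
$S-F(y,u)$ is a non-negative combination of them. It remains to decompose
$F(y,u)$.

\medskip\noindent
\emph{Step 2: subtract GHZ states.}
All three entries of $y$ are at most $u$. As long as $y_k\le-|u|$, the four
expressions in \eqref{eq:F} which involve $y_k$, namely
\[
 -y_k-u,\qquad -y_k-y_i,\qquad -y_k-y_j,\qquad (u-y_i)+(-y_k-y_j),
\]
are thus non-negative. They occur precisely at the six pairs not containing $k$.
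Raising $y_k$ by $\delta$ within this range therefore subtracts $\delta G_k$
from $F$, and keeps $y_k\le u$. Treating the three entries in turn, we find
\[
 F(y,u)=F(z,u)+\sum_{k=1}^3(z_k-y_k)\,G_k,\qquad z_k=\max(y_k,-|u|).
\]
If $u\le0$, then $z=(u,u,u)$ and $F(z,u)=2|u|\,G$, which finishes this case.

\medskip\noindent
\emph{Step 3: interpolate on a cube.}
If $u>0$, then $z$ lies in the cube $[-u,u]^3$. Moreover it lies on a face
$z_k=\pm u$, because by \eqref{eq:u} some $k$ has $y_k=u$ or
$y_k=-u-m_{ij}\le-u$. Cut this face into two triangles along the diagonal
$z_i+z_j=0$.

None of the expressions in \eqref{eq:F} changes sign within a triangle. This is
clear for $-z_i-z_j$. The expressions $-z_1-u$, $-z_2-u$, $-z_3-u$ are
non-positive on the whole cube. Both $-z_k-z_i$ and $-z_k-z_j$ are non-positive
if $z_k=u$, and non-negative if $z_k=-u$. Finally, $u-z_1-z_2-z_3$ equals
$-z_i-z_j$ if $z_k=u$, and is non-negative if $z_k=-u$.

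Hence $F(\cdot,u)$ is affine on each triangle, and $F(z,u)$ is a convex
combination of its values at three vertices of the cube. At the vertex whose
negative entries are indexed by $A\subseteq\{1,2,3\}$, comparison of
\eqref{eq:F} with Table~\ref{table} shows that the value is $uR_A$ if
$A\ne\emptyset$, and $\frac u2\sum_aP_a$ if $A=\emptyset$.
\end{proof}

\subsection{The characterisation}

\begin{theorem}[Linden, Mat\'u\v{s}, Ruskai and Winter~\cite{LMRW}]\label{thm:main}
For a 4-party poly-quantoid $S$, extended to five parties by complementarity,
the following are equivalent.
\begin{enumerate}
\item[(a)] $S$ is stabiliser-represented.
\item[(b)] $\ing(ab:cd)\ge0$ for all distinct $a,b,c,d\in\{1,\dots,5\}$.
\item[(c)] $S$ is a non-negative linear combination of the 46 generators.
\end{enumerate}
\end{theorem}

\begin{proof}
Homogeneous linear inequalities pass to non-negative combinations and limits, so
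(a) implies (b) by Theorem~\ref{thm:ingleton}. The extension satisfies
\eqref{ssa}, so (b) implies (c) by Proposition~\ref{prop:decomp}. Finally, (c)
implies (a) by Proposition~\ref{prop:states}.
\end{proof}

\begin{remark}
The statement in~\cite{LMRW} refers to all permutations of \eqref{ing}. These
must be understood to include the purifying party, as in (b). For example, take
$x=(-2,0,0,2,2)$, with $m_{ab}=2$ for $ab=24,25,34,35,45$ and $m_{ab}=0$
otherwise. All $I(a:b)$ and $I(a:b|c)$ are non-negative, by \eqref{eq:cmi}. By
complementarity so are all $I(a:b|J)$, and the chain rule shows that we have a
poly-quantoid. The six Ingleton inequalities on $\{1,2,3,4\}$ hold by
\eqref{eq:ing}, since every $x_c+x_5$ is non-negative. But $\ing(45:23)=-2$.
\end{remark}

\section{Conclusion}\label{sect:concl}

The proof shows what the Ingleton inequality is needed for. Once the $x_a$ have
been sorted and the maximum in \eqref{eq:u} located, at most one of its thirty
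instances is used, and only to bound the single coordinate $m_{45}$. It also
accounts for the three least familiar generators, $R_1$, $R_{12}$ and $R_{123}$,
which appear as vertices of one cube.

The coordinates are effective because, in a pure 5-party state, the ten
differences $I(a:b|c)-I(a:b)$ are the pairwise sums of five numbers. This is
special to five parties, and we make no claim about the cones for larger
systems. It would be interesting to know whether a similar sorting argument can
shorten the computer-assisted description of the ranks of five subspaces
in~\cite{DFZ}.

\begin{thebibliography}{99}

\bibitem{BCHS} N. Bao, N. Cheng, S. Hern\'andez-Cuenca, V. P. Su,
``The quantum entropy cone of hypergraphs'',
\emph{SciPost Phys.} \textbf{9}:067 (2020). \texttt{arXiv:2002.05317}.

\bibitem{CS} A. R. Calderbank, P. W. Shor,
``Good quantum error-correcting codes exist'',
\emph{Phys. Rev. A} \textbf{54}:1098--1105 (1996).

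\bibitem{CGL} R. Cleve, D. Gottesman, H.-K. Lo,
``How to share a quantum secret'',
\emph{Phys. Rev. Lett.} \textbf{83}:648--651 (1999).

\bibitem{DFZ} R. Dougherty, C. Freiling, K. Zeger,
``Linear rank inequalities on five or more variables'',
\texttt{arXiv:0910.0284} (2009).

\bibitem{Fattal} D. Fattal, T. S. Cubitt, Y. Yamamoto, S. Bravyi, I. L. Chuang,
``Entanglement in the stabilizer formalism'',
\texttt{arXiv:quant-ph/0406168} (2004).

\bibitem{GW} D. Gross, M. Walter,
``Stabilizer information inequalities from phase space distributions'',
\emph{J. Math. Phys.} \textbf{54}:082201 (2013). \texttt{arXiv:1302.6990}.

\bibitem{HRSV} D. Hammer, A. Romashchenko, A. Shen, N. Vereshchagin,
``Inequalities for Shannon entropy and Kolmogorov complexity'',
\emph{J. Comput. Syst. Sci.} \textbf{60}:442--464 (2000).

\bibitem{HHH} T. He, M. Headrick, V. E. Hubeny,
``Holographic entropy relations repackaged'',
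\texttt{arXiv:1905.06985} (2019).

\bibitem{Ibinson} B. Ibinson, \emph{Quantum Information and Entropy},
PhD thesis, University of Bristol.

\bibitem{Ingleton} A. W. Ingleton, ``Representation of matroids'', in
\emph{Combinatorial Mathematics and its Applications}, ed. D. J. A. Welsh,
pp.~149--167 (Academic Press, 1971).

\bibitem{LiebRuskai} E. H. Lieb, M. B. Ruskai,
``Proof of the strong subadditivity of quantum-mechanical entropy'',
\emph{J. Math. Phys.} \textbf{14}:1938--1941 (1973).

\bibitem{LMRW} N. Linden, F. Mat\'u\v{s}, M. B. Ruskai, A. Winter,
``The quantum entropy cone of stabiliser states'',
\emph{Proc. TQC 2013}, LIPIcs. \texttt{arXiv:1302.5453}.

\bibitem{Pippenger} N. Pippenger,
``The inequalities of quantum information theory'',
\emph{IEEE Trans. Inf. Theory} \textbf{49}:773--789 (2003).

\bibitem{RS} I. S. Reed, G. Solomon,
``Polynomial codes over certain finite fields'',
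\emph{J. Soc. Indust. Appl. Math.} \textbf{8}:300--304 (1960).

\bibitem{SongCao} X. Song, R. Cao,
``Arithmetic of qudit dimensions governs erasure correction on the Fano plane
and stabilizer-state entanglement'', \texttt{arXiv:2610.18905} (2026).

\bibitem{Steane} A. M. Steane,
``Multiple-particle interference and quantum error correction'',
\emph{Proc. R. Soc. Lond. A} \textbf{452}:2551--2577 (1996).

\bibitem{Sun} H. Sun,
``Which classical entropy inequalities hold for quantum states? A five-party
counterexample and the pure Gaussian cone'', \texttt{arXiv:2612.03820} (2026).

\bibitem{WW} M. Walter, F. Witteveen,
``Hypergraph min-cuts from quantum entropies'',
\texttt{arXiv:2002.12397} (2020).

\end{thebibliography}
\end{document}
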